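# Butterfly factorization between touching surfaces via graded cluster trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the 3D Helmholtz kernel between two touching surfaces with $O(n)$ sample points is compressed as one butterfly, the observed rank grows like $n^{1/4}$. This paper shows that the growth is caused by the cluster trees and can be removed. Refining the usual octree faster near the interface gives bounded rank with $O(n\log^3 n)$ storage, or rank $O(\log^2 n)$ with $O(n\log n)$ storage, even at edges and corners. The trade-off is optimal. For two adjacent faces of a cube and a fixed entrywise block tolerance, the least storage at rank $r$, over all cluster trees, is $\Theta(n\log n+r^{-1}n\log^3 n)$. On that example, bisection needs rank $\Omega(n^{1/2})$ and storage $\Omega(n^{5/4})$.

## 1. Introduction

Butterfly factorizations represent an oscillatory matrix as a short product of sparse matrices. They are used for wave scattering [2], Fourier integral operators [3] and special function transforms [4]. Their cost is governed by the numerical ranks of the blocks obtained by pairing level $l$ of a row tree with level $L-l$ of a column tree. The largest of these is the butterfly rank.

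Surface integral equations in 3D lead to two cases. (i) Under *strong admissibility*, the targets and sources are well separated. The rank is then bounded, and rigorous analyses are available [5]. (ii) Under *weak admissibility*, they may touch along a curve. This case underlies the hierarchically off-diagonal butterfly (HOD-BF) format, which stores each off-diagonal block as one butterfly and is valued for its simple arithmetic and parallel performance [7, 8].

For touching curves in 2D, the rank is $O(\log n)$ [9]. For touching surfaces, Liu, Xing, Guo, Michielssen, Ghysels and Li [1] measure ranks of order $n^{1/4}$. They obtain $O(n\log n)$ storage from an unproved claim about the block ranks, motivated by coplanar patches [1, §4.5.2]. Later cost analyses build on this picture [7, 8], although [7] warns that crossing planes may give faster growth. Recent work provides quasi-optimal factorization algorithms for prescribed trees [10, 11]. We know of no work that asks whether the growth is forced by the geometry or by the choice of trees.

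This paper answers that question in three parts. (i) Graded trees remove the polynomial growth for any two surfaces meeting along a curve (Theorem 3.3). (ii) At a right-angled edge, bisection has rank $\Omega(n^{1/2})$ and loses quasi-linear storage (Proposition 4.2). (iii) At that edge, no trees improve on graded trees by more than a constant factor, even if their clusters are arbitrary subsets (Theorem 4.6). For a fixed block tolerance, the bounds are as follows.

| Trees | Geometry | Rank | Storage |
|---|---|---|---|
| bisection | edge | $\Omega(n^{1/2})$ | $\Omega(n^{5/4})$ |
| graded | general | $O(1)$ | $O(n\log^3 n)$ |
| graded | general | $O(\log^2 n)$ | $O(n\log n)$ |
| arbitrary | edge | $r$ | $\Omega(n\log n+r^{-1}n\log^3 n)$ |

The construction makes the size of a cluster proportional to the square root of its distance from the other surface. Its closest relatives treat a point singularity of a Fourier integral phase, either by polar coordinates [3] or by a sum of butterflies over annuli [12]. Splitting a touching block into many separated ones also gives bounded ranks, but here the block remains a single butterfly. Our local rank estimate is a form of the known directional low-rank property [2, 5, 6], and the lower bound uses Hörmander's estimate for oscillatory integrals [13].

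## 2. Preliminary background

### 2.1. Notation

Let $N\ge2$ be a power of two, $h=1/N$ and $n=N^2$. Let $T,S\subset[0,1)^3$ be disjoint nonempty finite sets, and let
$$K(x,y)=\frac{e^{\mathrm i\kappa|x-y|}}{|x-y|},\qquad 0\le\kappa\le C_0N .$$
A *cube* is a half-open dyadic subcube $B$ of $[0,1)^3$ with side $\ell(B)\ge h$. The distance $\operatorname{dist}$ between sets is taken in the maximum norm. We assume:

- **(A1)** A cube of side $h$ contains at most $C_0$ points of $T\cup S$.
- **(A2)** A cube of side $a$ contains at most $C_0(a/b)^2$ cubes of side $b$ that meet $T\cup S$.
- **(A3)** At most $C_0/b$ cubes of side $b$ lie within distance $b$ of both $T$ and $S$.

These hold for quasi-uniform samples of a fixed Lipschitz surface cut along a curve of finite length, such as the hemispheres of [1, §7.3]. Logarithms have base two. The constants $C,c>0$ depend only on $C_0$ and may change from line to line.

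### 2.2. Trees, ranks and storage

A *tree* of depth $L$ on $T$ is a sequence of partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots,\mathcal P_L$. Each cluster of $\mathcal P_l$ is a union of at most eight clusters of $\mathcal P_{l+1}$, its children. Each cluster of $\mathcal P_L$ has at most $C_0$ points. Given also a tree $(\mathcal Q_l)$ of depth $L$ on $S$, the *blocks at level $l$* are the matrices $K(\tau,\nu)$ with $\tau\in\mathcal P_l$ and $\nu\in\mathcal Q_{L-l}$.

Fix $0<\epsilon\le1/2$. Let $r_{\tau,\nu}\ge 1$ be the least rank of a matrix that approximates every entry of $K(\tau,\nu)$ with relative error at most $\epsilon$. The *butterfly rank* and the *storage* are
$$r_{\max}=\max r_{\tau,\nu},\qquad \mathrm{mem}=\sum r_{\tau,\nu}^2,$$
taken over the blocks of all levels. We write $k_\epsilon=\log^3(2/\epsilon)$.

A butterfly factorization $\tilde K$, in the column-wise form of [1], has one matrix $R_{\tau,\nu}$ per block. Set $U_{\tau,\nu}=D_{\tau,\nu}R_{\tau,\nu}$, where $D_{\tau,\nu}$ is the identity at level $L$ and otherwise
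$$D_{\tau,\nu}=\operatorname{diag}(U_{\tau_1,\hat\nu},U_{\tau_2,\hat\nu},\dots).$$
Here the $\tau_a$ are the children of $\tau$, and $\hat\nu$ is the parent of $\nu$. At level $0$, $\tilde K(T,\nu)=U_{T,\nu}V_\nu$ with further matrices $V_\nu$.

The next statement relates block ranks to factorizations. Its error bound is the argument of [1, Theorem 5.1].

**Proposition 2.1.** *There is a factorization with at most $C\cdot\mathrm{mem}$ stored entries, in which $R_{\tau,\nu}$ has at most $r_{\tau,\nu}$ columns and*
$$\|K-\tilde K\|_F\le\epsilon\sqrt{L+1}\,\|K\|_F .$$
*Every factorization on these trees with entrywise relative error at most $\epsilon$ has at least $\sum r_{\tau,\nu}$ nonzero entries.*

*Proof.* For $l=L,\dots,0$, let $R_{\tau,\nu}$ consist of the leading $r_{\tau,\nu}$ left singular vectors of $D_{\tau,\nu}^*K(\tau,\nu)$, or all of them if there are fewer. Since $D_{\tau,\nu}$ has orthonormal columns, the truncation error is at most $\epsilon\|K(\tau,\nu)\|_F$. By Pythagoras, each level adds at most $\epsilon^2\|K\|_F^2$ to the total squared projection error.

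For $l<L$, the matrix $R_{\tau,\nu}$ has at most $\frac12\sum_a(r_{\tau,\nu}^2+r_{\tau_a,\hat\nu}^2)$ entries, and each block occurs in boundedly many such terms. The outer factors have at most $C_0r_{\tau,\nu}$ entries per block.

In any factorization, the columns of $\tilde K(\tau,\nu)$ lie in the range of $U_{\tau,\nu}$. Entrywise accuracy therefore forces $\operatorname{rank}R_{\tau,\nu}\ge r_{\tau,\nu}$. ∎

### 2.3. Oscillatory integrals

We need Hörmander's estimate [13] with polynomial dependence on the data, so we recall its proof.

**Lemma 2.2.** *Let $A_1,A_2\subset[-2,2]^m$ be measurable, with $m\le4$. Let $1\le k\le3$, $\Lambda\ge2$ and $\lambda>0$. Suppose that a real function $\psi$, a function $a$, and their derivatives up to order six are bounded by $\Lambda$ on the $1/\Lambda$-neighborhood of $A_1\times A_2$. Suppose that at each point of $A_1\times A_2$, some $k\times k$ minor of $\nabla_\xi\nabla_\eta\psi$ has modulus at least $1/\Lambda$. Then the operator $L^2(A_2)\to L^2(A_1)$ with kernel $a(\xi,\eta)e^{\mathrm i\lambda\psi(\xi,\eta)}$ has norm at most $\Lambda^C\lambda^{-k/2}$.*

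*Proof.* Cut both sets by a grid of mesh $\Lambda^{-C_1}$, with $C_1$ a large absolute constant. It suffices to treat one of the $\Lambda^C$ products of cells that meet $A_1\times A_2$. Insert smooth cutoffs equal to one on the two cells and supported in their doubles.

At one point of this product, some $k\times k$ submatrix of the mixed Hessian has least singular value at least $c\Lambda^{-k}$. On the doubled cells, this submatrix changes by less than half that amount. By Minkowski's inequality and Cauchy–Schwarz, we may freeze the variables that it does not involve. This leaves an operator $\mathcal A$ on $L^2(\mathbb R^k)$.

The function $\xi\mapsto(\psi(\xi,\eta)-\psi(\xi,\eta'))/|\eta-\eta'|$ has gradient at least $\Lambda^{-C}$, and its derivatives up to order five are at most $C\Lambda$. Integrating by parts $k+1$ times bounds the kernel of $\mathcal A^*\mathcal A$ by $\Lambda^C(1+\lambda|\eta-\eta'|)^{-k-1}$. Schur's test gives $\|\mathcal A\|^2\le\Lambda^C\lambda^{-k}$. ∎

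## 3. Graded butterfly factorization

### 3.1. Rank of a single block

For cubes $B,B'$ of sides $a,b$, define
$$\Delta=\operatorname{dist}(B,B')+\max(a,b)\le 1,\qquad F=\frac{Nab}{\Delta}.$$

**Lemma 3.1.** *If $\tau=T\cap B$ and $\nu=S\cap B'$, then $r_{\tau,\nu}\le Ck_\epsilon(1+F)^2$.*

*Proof.* By symmetry, let $a\le b$. The block has at most $C(Na)^2$ rows, so we may assume $Na\ge100(1+F)$. Then $D=\operatorname{dist}(B,B')>b$, since otherwise $F\ge Na/2$.

Let $a'\ge h$ be the largest power of two not exceeding $a/(100(1+F))$. By (A2), $C(1+F)^2$ subcubes of $B$ of side $a'$ cover $\tau$. It suffices to obtain rank $Ck_\epsilon$ on one of them, with center $x_0$.

For $y\in B'$, put $e(y)=(x_0-y)/|x_0-y|$, and let $e_0$ be its value at the center of $B'$. Then $|e(y)-e_0|\le Cb/D$. Since $D\ge100a'$, the function $\phi(\xi)=|x_0+\xi-y|$ extends holomorphically to the ball $|\xi|\le2a'$ in $\mathbb C^3$. There,
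$$\phi(\xi)=\phi(0)+e(y)\cdot\xi+O(a'^2/D).$$
Thus $\kappa|\phi(\xi)-\phi(0)-e_0\cdot\xi|\le CNa'b/D\le C$. Consequently
$$\xi\longmapsto e^{-\mathrm i\kappa e_0\cdot\xi}\,K(x_0+\xi,y)/K(x_0,y)$$
is holomorphic on this ball, with modulus between $c$ and $C$.

By Cauchy's estimate, its Taylor polynomial of degree $j$ has relative error at most $C2^{-j}$ on $|\xi|\le a'$, which covers the subcube. Take $j=\lceil C\log(2/\epsilon)\rceil$ and multiply by $e^{\mathrm i\kappa e_0\cdot\xi}K(x_0,y)$. This gives $O(j^3)$ separated terms. ∎

### 3.2. Graded partitioning

Bisection keeps $Nab$ near one, so $F$ is large when $\Delta$ is small. We compensate for this separately in the two trees, using the fact that $\Delta$ dominates the distance of each cube from the other surface.

Fix $G\ge1$, let $L=\log n$, and put
$$w(d)=\min(Gd,\ d^{3/4}).$$
This function is increasing, satisfies $w(2d)\le2w(d)$, and obeys $d\le w(d)\le1$ on $(0,1]$. For a cube $B$ meeting $T$, let
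$$d(B)=\max(\ell(B),\operatorname{dist}(B,S)).$$
Call $B$ *$l$-small* if
$$\ell(B)=h\quad\text{or}\quad \ell(B)^2\le2^{-l}w(d(B)). \tag{3.1}$$

**Algorithm 3.1 (graded tree on $T$).**

1. Level $0$ consists of the unit cube.
2. For $l=1,\dots,L$, keep each cube of level $l-1$ that is $l$-small. Replace every other cube by its octree children that meet $T$.
3. Let $\mathcal P_l$ consist of the sets $T\cap B$ with $B$ at level $l$.

The tree on $S$ is built with $T$ and $S$ exchanged. All clusters are octree cells, so the points need no reordering. Only the level at which a cell is split has changed.

Say that $B$ has *class* $j$ if $2^{-j-1}<d(B)\le2^{-j}$.

**Lemma 3.2.** *Algorithm 3.1 produces a tree. Its level-$l$ cubes are $l$-small, and*
$$|\mathcal P_l|\le C2^l(1+l/G).$$
*The level-$l$ cubes of class $j$ satisfy $\sum\ell(B)^2\le C2^{-j}$. Those of them inside a given cube of side $b$ satisfy $\sum\ell(B)^2\le Cb^2$.*

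*Proof.* If $\hat B$ is the octree parent of $B$, then $d(\hat B)/2\le d(B)\le2d(\hat B)$. Hence a child of an $(l-1)$-small cube is $l$-small. The unit cube is $0$-small, so by induction all level-$l$ cubes are $l$-small. At level $L$ they have side $h$.

Let $B$ have level $l$ and class $j$, and put $a_j^2=\max(h^2,2^{-l}w(2^{-j}))$. If $B$ has a parent, that parent is not $l$-small. Then
$$4\ell(B)^2>2^{-l}w(2^{-j-2})\ge2^{-l-2}w(2^{-j}).$$
Thus in all cases $a_j/4\le\ell(B)\le a_j$. At most three side lengths occur in the class, so (A2) gives the last assertion.

Each such $B$ lies in a cube of side $2^{-j}$ within distance $2^{-j}$ of both sets. By (A3), the class therefore has $\sum\ell(B)^2\le C2^{-j}$. Its cardinality is at most
$$C2^{l-j}/w(2^{-j})=C2^l\max(G^{-1},2^{-j/4}).$$
Finally, $2^{-2j}\ge\ell(B)^2\ge2^{-l-j}/16$ forces $j\le l+4$. Summing over $j$ bounds $|\mathcal P_l|$. ∎

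### 3.3. Cost analysis

**Theorem 3.3.** *Under (A1)–(A3), for every $G\ge1$ the graded trees satisfy*
$$r_{\max}\le Ck_\epsilon G^2,\qquad \mathrm{mem}\le Ck_\epsilon^2\,n\log n\,\Big(1+\frac{\log n}{G}\Big)^2 .$$

*Proof.* Consider cubes $B,B'$ of sides $a,b$ at levels $l$ and $L-l$ of the two trees. If either has side $h$, the block has rank at most $C_0$. Otherwise, multiplying the two inequalities (3.1) gives
$$na^2b^2\le w(d(B))\,w(d(B')). \tag{3.2}$$
Since $B'$ meets $S$ and $B$ meets $T$, both $d(B)$ and $d(B')$ are at most $\Delta$. Using $w(d)\le Gd$ in (3.2) gives $F\le G$. Lemma 3.1 then bounds $r_{\max}$.

Using $w(d)\le d^{3/4}$ instead gives
$$F^4\le n\,a^2b^2\,\big(d(B)d(B')\big)^{3/4}\Delta^{-4}.$$
Fix $l$. Group these pairs by their classes $j,j'$ and by the integer $k\ge0$ with $2^{-k-1}<\Delta\le2^{-k}$. Necessarily $j,j'\ge k$. For fixed $B$, the cubes $B'$ in a group lie in boundedly many cubes of side $2^{-k}$. Lemma 3.2 gives
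$$\sum F^4\le Cn\sum_{k\ge0}\ \sum_{j,j'\ge k}2^{-j}\,2^{-2k}\,2^{-3(j+j')/4}\,2^{4k}\le Cn\sum_{k\ge0}2^{-k/2}\le Cn .$$
By Lemma 3.1, level $l$ contributes to $\mathrm{mem}$ at most
$$Ck_\epsilon^2\big(|\mathcal P_l||\mathcal Q_{L-l}|+n\big)\le Ck_\epsilon^2\,n(1+L/G)^2.$$
Sum over $l$. ∎

The choices $G=1$ and $G=\log n$ give the two graded rows of the table. For a global relative Frobenius error $\eta\le1/2$, apply Proposition 2.1 with $\epsilon=\eta/\sqrt{L+1}$. With $G=1$, the rank is then $O(\log^3(L/\eta))$.

Run at a prescribed rank $r$, the randomized algorithm of [1] uses $O(r)$ vectors for each cluster in the upper halves of the trees. For $G=1$ and fixed $\epsilon$, Lemma 3.2 makes this $O(n^{1/2}\log n)$ matrix-vector products.

### 3.4. The full surface matrix

**Corollary 3.4.** *Consider points satisfying (A1) on a fixed triangulated polyhedral surface. Compress the interaction of every two distinct sibling cubes as one graded butterfly, and store the diagonal leaf blocks densely. For fixed $\epsilon$ and $1\le G\le\log n$, all ranks are $O(G^2)$ and the total storage is $O(G^{-2}n\log^4n)$.*

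*Proof.* Rescale the parent cube, of side $a$, to unit size. This replaces $n$ by $a^2n$, and (A1) and (A2) hold uniformly.

To check (A3), take points $x,y$ in the two siblings. If they lie in a common triangle, then $x$ is within $|x-y|$ of the line where the plane of that triangle meets a fixed plane separating the siblings. Otherwise $x$ is within $O(|x-y|)$ of an edge of the triangulation, with a constant depending on the surface. So the cubes of side $b$ counted in (A3) lie within $O(b)$ of boundedly many lines, and (A3) holds uniformly.

There are $O(a^{-2})$ occupied parents of side $a$. Apply Theorem 3.3 and sum over the $O(\log n)$ values of $a$. ∎

## 4. Lower bounds

Throughout this section,
$$T=\{(u,s,0)\},\qquad S=\{(v,0,t)\},\qquad u,s,v,t\in\{\tfrac h2,\tfrac{3h}2,\dots,1-\tfrac h2\},$$
and $\kappa=\pi N/5$. Thus two faces of a cube are sampled at ten points per wavelength, and (A1)–(A3) hold. We take $n$ sufficiently large.

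Replace each point by its grid cell. Clusters become subsets of $[0,1]^2$, and $|\tau|$ now denotes area. For $x=(u,s)$ and $y=(v,t)$, the distance is
$$\phi(x,y)=\sqrt{(u-v)^2+s^2+t^2}.$$
Its mixed Hessian $H=\nabla_x\nabla_y\phi$ has determinant $st/\phi^4$.

### 4.1. A rank test

We remove the singular amplitude with a multiplier of rank two. Put
$$z(x,y)=(s+\mathrm iu)+(t-\mathrm iv),\qquad E=zK=\frac z\phi\, e^{\mathrm i\kappa\phi}.$$
Then $1\le|E|\le\sqrt2$. For operators, $\|\cdot\|_p$ denotes the Schatten $p$-norm and $\|\cdot\|$ the operator norm.

**Lemma 4.1.** *Let $\alpha,\beta$ be measures with bounded densities on $\tau,\nu$, supported where $s,t\ge3h$, with masses $|\alpha|,|\beta|$. The integral operator $E:L^2(\beta)\to L^2(\alpha)$ satisfies*
$$|\alpha||\beta|\le Cr_{\tau,\nu}^{1/2}\|E\|_4^2,\qquad |\alpha||\beta|\le Cr_{\tau,\nu}\|E\|^2 .$$

*Proof.* Extend an approximation $\tilde K$ of rank $r_{\tau,\nu}$ so that it is constant on pairs of cells. Moving to the cell centers changes $\phi$ by at most $\sqrt2h$. Hence $1/4\le|\tilde K/K|\le3$ and
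$$|\arg(\tilde K/K)|\le\pi/6+\sqrt2\,\pi/5<\pi/2 .$$
The kernel $\tilde E=z\tilde K$ has rank at most $2r_{\tau,\nu}$ and satisfies
$$\operatorname{Re}\langle\tilde E,E\rangle\ge c|\alpha||\beta|,\qquad\|\tilde E\|_2^2\le C|\alpha||\beta|. \tag{4.1}$$
The first claim follows from
$$|\langle\tilde E,E\rangle|\le\|\tilde E\|_{4/3}\|E\|_4\le(2r_{\tau,\nu})^{1/4}\|\tilde E\|_2\|E\|_4 .$$
The second follows from the first and $\|E\|_4^4\le2|\alpha||\beta|\,\|E\|^2$. ∎

For dyadic $d\in[3h,1/2]$, define the *test squares at height $d$* to be
$$[kd,\,kd+d/2]\times[d,\,3d/2],\qquad k=0,\dots,1/d-1 .$$
Let $X,Y$ be the copies of one test square on the two faces, and let $\omega=d/2$ be its side.

Translation and scaling by $1/d$ reduce $X\times Y$ to a fixed set on which $\det H\ge c$, with wavenumber $\kappa d$. Lemma 2.2 with $2\times2$ minors bounds the norm of $E:L^2(Y)\to L^2(X)$ by $Cd^2(\kappa d)^{-1}$. Lemma 4.1 with Lebesgue measure now gives, for all clusters,
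$$|\tau\cap X|\,|\nu\cap Y|\le C\,r_{\tau,\nu}\,\omega^2/n. \tag{4.2}$$

### 4.2. Bisection trees

**Proposition 4.2.** *Let $n$ be a power of $16$. Partition both faces into squares of side $n^{-1/4}$, as at the center level of bisection. Then $n^{1/4}$ blocks, lying in distinct block rows, have $r_{\tau,\nu}\ge cn^{1/2}$. In particular, $\mathrm{mem}\ge cn^{5/4}$. The same holds if ranks are defined by a sufficiently small constant relative Frobenius tolerance.*

*Proof.* Let $d=n^{-1/4}$, and let $\tau,\nu$ be the two copies of $[kd,(k+1)d]\times[d,2d]$. They contain a pair $X,Y$ of test squares, so (4.2) gives $r_{\tau,\nu}\ge cnd^2$.

The entries of these blocks have comparable moduli. Property (4.1) holds for the exact block, and so it survives a small relative Frobenius perturbation. The proof of Lemma 4.1 uses accuracy only through (4.1). ∎

The algorithm of [1] probes each center-level block row separately, with at least as many vectors as the largest rank in that row. With bisection, it therefore needs $\Omega(n^{3/4})$ products to resolve these blocks.

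### 4.3. Interaction between distinct test squares

Inequality (4.2) forces many clusters to meet each test square. An arbitrary cluster, however, can meet many test squares. We show that its pieces contribute almost orthogonal singular vectors on average, so this sharing cannot save total rank.

Let $\delta=2^{-J}\ge3h$. List the test squares of height at least $\delta$ as $X_1,\dots,X_I$, with copies $Y_i$ and sides $\omega_i$. Distinct squares are at least $\delta/2$ apart, and
$$I<2/\delta,\qquad\sum_i\omega_i=J/2. \tag{4.3}$$
In this subsection, $A\lesssim B$ means $A\le C\delta^{-C}B$ with an absolute constant $C$.

**Lemma 4.3.** *Fix $x\in X_i$ and $x'\in X_{i'}$ with $i\ne i'$, and put $M(y)=H(x',y)H(x,y)^{-1}$. Then*
$$|y-y'|\lesssim\|M(y)-M(y')\|\qquad\text{for all }y,y'\in Y_j .$$

*Proof.* Use the coordinates $(\sigma,u)$ and $(\theta,v)$, where $\sigma=(u^2+s^2)/2$ and $\theta=(v^2+t^2)/2$. The change in $y$ leaves $M$ unchanged. The change in $x,x'$ multiplies it by fixed matrices whose norms and inverse norms are $\lesssim1$.

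In these coordinates, $\phi^2=2(\sigma+\theta-uv)$ and
$$H=-\begin{pmatrix}1&0\\-v&1\end{pmatrix}\begin{pmatrix}\phi^{-3}&0\\0&\phi^{-1}\end{pmatrix}\begin{pmatrix}1&-u\\0&1\end{pmatrix}.$$
Write $\phi_0=\phi(x,y)$ and $\phi_1=\phi(x',y)$. Then
$$M=\frac{\phi_0}{\phi_1}\begin{pmatrix}1&0\\-v&1\end{pmatrix}\begin{pmatrix}\phi_0^2/\phi_1^2&(u-u')/\phi_1^2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\v&1\end{pmatrix}.$$
Hence $\det M=(\phi_0/\phi_1)^4$, and
$$Z:=(\det M)^{-1/4}M-\mathrm{Id}=\frac1{\phi_1^2}\binom{1}{-v}\,b(v),$$
where $b(v)$ is the row vector
$$b(v)=\big(2(\sigma-\sigma')-(u-u')v,\ \ u-u'\big).$$
The separation of $x$ and $x'$ gives $|b(v)|\ge c(|\sigma-\sigma'|+|u-u'|)\gtrsim1$.

Let $\eta=\|M(y)-M(y')\|$. Since $\|M\|\lesssim1$ and $\det M\gtrsim1$, we have $\|Z(y)-Z(y')\|\lesssim\eta$. The first row $Z_1$ of $Z$ satisfies $1\lesssim|Z_1|\lesssim1$, and the second row is $-vZ_1$. It follows that $|v-v'|\lesssim\eta$.

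Next, $\phi_1^2=|b(v)|/|Z_1|$ changes by $\lesssim\eta$ between $y$ and $y'$. So does $t^2=\phi_1^2-s'^2-(u'-v)^2$. Since $t,t'\ge\delta$, we obtain $|t-t'|\lesssim\eta$. ∎

Now take arbitrary partitions of $T$ and $S$ into $p$ and $q$ clusters. Call a piece $\tau_i=\tau\cap X_i$ *heavy* if $|\tau_i|\ge\omega_i^2/(2p)$. Likewise, $\nu_j=\nu\cap Y_j$ is heavy if $|\nu_j|\ge\omega_j^2/(2q)$.

Give each heavy piece its uniform probability measure. Let $\alpha_\tau$ and $\beta_\nu$ be the sums of these measures within $\tau$ and $\nu$. Let $E^{\tau\nu}$ be the operator $E:L^2(\beta_\nu)\to L^2(\alpha_\tau)$. The total numbers of heavy pieces are
$$P=\sum_\tau|\alpha_\tau|,\qquad Q=\sum_\nu|\beta_\nu| .$$

**Lemma 4.4.** *If $p,q\le n^{3/4}$ and $pq\le n\log^2n$, then*
$$\sum_{\tau,\nu}\|E^{\tau\nu}\|_4^4\le4PQ+C\delta^{-C}n^{19/20}\log^3n .$$

*Proof.* Split $E^{\tau\nu}$ into blocks $E_{ij}$ indexed by its heavy pieces. Expanding the fourth power and using Cauchy–Schwarz gives
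$$\|E^{\tau\nu}\|_4^4=\sum_{i,i'}\Big\|\sum_jE_{ij}E_{i'j}^*\Big\|_2^2\le\sum_{i,j}\|E_{ij}\|_4^4+\sum_{i,\,j\ne j'}\|E_{ij}^*E_{ij'}\|_2^2+I\sum_{i\ne i',\,j}\|E_{ij}E_{i'j}^*\|_2^2 .$$
Each term of the first sum on the right is at most $4$. This accounts for $4PQ$. Exchanging the faces only conjugates $z$, so the other two sums are estimated in the same way. As $I\lesssim1$, it suffices to show that, for fixed $i\ne i'$ and $j$,
$$W:=\sum_{\tau,\nu}\|E_{ij}E_{i'j}^*\|_2^2\lesssim n^{19/20}\log^3n .$$

Summing over the clusters whose indicated pieces are heavy, define
$$f=\sum_\tau\frac{\mathbf 1_{\tau_i\times\tau_{i'}}}{|\tau_i||\tau_{i'}|},\qquad g=\sum_\nu\frac{\mathbf 1_{\nu_j\times\nu_j}}{|\nu_j|^2}.$$
Then $\int f\le p$ and $f\lesssim p^2$, so $\|f\|_{L^2}\lesssim p^{3/2}$. The same bounds hold for $g$ with $q$ in place of $p$. Moreover,
$$W=\int f(x,x')\,g(y,y')\,E(x,y)\overline{E(x',y)}\,\overline{E(x,y')}E(x',y')\,dx\,dx'\,dy\,dy' .$$

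Let $\rho_0=n^{-2/5}$. Any part of the region $|y-y'|\le\rho_0$ contributes $\lesssim pq^2\rho_0^2\le n^{19/20}\log^2n$.

Cover the remaining region by shells $\rho/2<|y-y'|\le\rho$, with dyadic $\rho\in[\rho_0,1]$. On one shell, substitute $y'=y+\rho\zeta$. The phase becomes $\kappa\rho\Psi$, where
$$\Psi=\int_0^1\zeta\cdot\big(\nabla_y\phi(x',y+\gamma\rho\zeta)-\nabla_y\phi(x,y+\gamma\rho\zeta)\big)\,d\gamma .$$
On the $\delta/2$-neighborhood of the domain we have $s,s'\ge\delta/2$. There, $\Psi$, the amplitude and their derivatives up to order six are $\lesssim1$, uniformly in $\rho$.

The mixed Hessian of $\Psi$, with rows $(x,x')$ and columns $(\zeta,y)$, is
$$\begin{pmatrix}-H(x,y')&-\big(H(x,y')-H(x,y)\big)/\rho\\[2pt] H(x',y')&\big(H(x',y')-H(x',y)\big)/\rho\end{pmatrix}.$$
The Schur complement of its upper left block is
$$\rho^{-1}\big(M(y')-M(y)\big)H(x,y).$$
By Lemma 4.3 and $\|H^{-1}\|\lesssim1$, this complement has an entry of modulus $\gtrsim1$. That entry times $\det H(x,y')$ is a $3\times3$ minor of modulus $\gtrsim1$.

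Apply Lemma 2.2 with $k=3$ and $\lambda=\kappa\rho$. The substitution has Jacobian $\rho^2$ and multiplies the $L^2$ norm of $g$ by $\rho^{-1}$. The shell therefore contributes
$$\lesssim\rho\,(\kappa\rho)^{-3/2}(pq)^{3/2}\le C\rho^{-1/2}n^{3/4}\log^3n .$$
Summing over $\rho\ge n^{-2/5}$ completes the proof. ∎

### 4.4. Arbitrary trees

We first bound one level and then sum over the levels.

**Theorem 4.5.** *Partition $T$ and $S$ arbitrarily into $p,q\le n^{3/4}$ clusters. If every block has $r_{\tau,\nu}\le r$, then*
$$\sum_{\tau,\nu}r_{\tau,\nu}\ge c\,n\Big(1+\frac{\log^2n}{r}\Big).$$

*Proof.* Summing (4.2) over all blocks, for a test square at height $1/2$, gives $\sum r_{\tau,\nu}\ge cn$. Also $\sum r_{\tau,\nu}\ge pq$. We may therefore assume $r\le\log^2n$ and $pq\le n\log^2n$.

Take $J=\lfloor c_1\log n\rfloor$, with $c_1>0$ so small that $\delta\ge3h$ and the error term in Lemma 4.4 is at most $n$.

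Let $P_i,Q_i$ count the heavy pieces in $X_i,Y_i$. These pieces cover at least half of each square. Thus, by (4.2),
$$P_iQ_i\ge\frac{\omega_i^4}{4\max_\tau|\tau_i|\,\max_\nu|\nu_i|}\ge\frac{c\,n\,\omega_i^2}{r}.$$
Cauchy–Schwarz and (4.3) give
$$PQ\ge\Big(\sum_i\sqrt{P_iQ_i}\Big)^2\ge\frac{c\,nJ^2}{r}\ge\frac{c\,n\log^2n}{r}. \tag{4.4}$$
In particular $PQ\ge cn$, so Lemma 4.4 yields $\sum\|E^{\tau\nu}\|_4^4\le CPQ$. By Lemma 4.1,
$$PQ=\sum_{\tau,\nu}|\alpha_\tau||\beta_\nu|\le C\sum_{\tau,\nu}r_{\tau,\nu}^{1/2}\|E^{\tau\nu}\|_4^2\le C\Big(\sum_{\tau,\nu}r_{\tau,\nu}\Big)^{1/2}(PQ)^{1/2}.$$
Hence $\sum r_{\tau,\nu}\ge cPQ$, and (4.4) finishes the proof. ∎

**Theorem 4.6.** *Every pair of trees on the two faces, of any depth, with $r_{\max}\le r$ satisfies*
$$\mathrm{mem}\ \ge\ \sum r_{\tau,\nu}\ \ge\ c\Big(n\log n+\frac{n\log^3n}{r}\Big).$$
*For each fixed $\epsilon$, there is an $r_0$ such that graded trees attain this order for every $r\ge r_0$.*

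*Proof.* The number $p=|\mathcal P_l|$ grows from $1$ to at least $n/C_0$, by a factor of at most eight per level. So at least $c\log n$ levels have $n^{1/3}\le p\le n^{2/3}$.

At such a level, let $q=|\mathcal Q_{L-l}|$. If $q\le n^{3/4}$, Theorem 4.5 applies. Otherwise the level has $pq\ge n^{13/12}$ blocks, which gives the same bound. Summing over these levels proves the inequality.

For the last claim, take $r_0=Ck_\epsilon$ and $G=\sqrt{r/r_0}$ in Theorem 3.3. ∎

By Proposition 2.1, the lower bound also applies to the number of nonzeros in any entrywise accurate factorization of rank $r$, however sparse its transfer matrices.

The standard format, with complete binary trees, has $O(n\log n)$ blocks in total. Theorem 4.6 then forces $r_{\max}\ge c\log n$. Thus no permutation of the rows and columns gives bounded rank in that format.

## 5. Conclusion and discussion

Weak admissibility between surfaces does not force polynomial butterfly ranks. Splitting octree cells according to (3.1) gives bounded ranks, or $O(n\log n)$ storage with ranks $O(\log^2n)$. At a right-angled edge, the optimal product of rank and storage is $\Theta(n\log^3n)$ throughout the range between these two choices.

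The matching bounds concern block ranks at a fixed entrywise tolerance. The lower bound for arbitrary trees is not claimed for a Frobenius tolerance or for a smooth interface, where a better logarithmic trade-off may exist. Our results concern the kernel matrix and do not bound the ranks of its inverse. We report no experiments, so the problem size at which grading becomes profitable remains to be measured.
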